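# Tight lower bounds on linear and pure dynamic programs for the quality control station configuration problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A serial line of $N$ unreliable machines may be fitted with quality control stations (QCSs) that discard defective products. Penn and Raviv used dynamic programming to find a cheapest QCS configuration for a given production rate in $O(N^2)$ time, and a most profitable configuration and rate in $O(N^4)$ time.

We prove unconditionally that both bounds are optimal for the size of linear programs and of pure dynamic programs (those built from additions and maxima). The constraints or the recursion must be fixed before the costs and revenues are known, but may depend arbitrarily on the failure probabilities and processing times. The $\Omega(N^4)$ bound holds even for approximating the profit within any finite factor. For a fixed number $k$ of product types, with zero inspection times allowed, the worst-case size is $\Theta(N^{2k+2})$. The bounds do not apply to algorithms that branch on the costs.

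*Keywords:* Quality control; Serial production line; Lower bound; Extended formulation; Dynamic programming

## 1. Introduction

We study how large a linear or dynamic program must be if it is to place quality control stations (QCSs) optimally along a serial production line. Both tools have a long history in this area. Dynamic programming was used by Lindsay and Bishop [11] and mixed integer linear programming by Yum and McDowell [20]; Raz [16] surveys the early models. Penn and Raviv [13,14] added station capacities and took the profit per time unit as the objective, so that the production rate becomes a decision. Raviv [15] extended this approach to lines with rework.

Without holding costs, the cost minimization problem for a given rate is solved in [14] by a recursion with $O(N^2)$ steps. Only $O(N^2)$ rates need to be tried, and running the recursion for each of them maximizes the profit in $O(N^4)$ steps. The same recursions give linear programs of sizes $O(N^2)$ and $O(N^4)$, in the manner of Martin, Rardin and Campbell [12]. These sizes look wasteful, since all the runs read the same $O(N)$ numbers and might share their work. In other settings such structure does permit smaller formulations, as in Goemans [7]. We know of no published lower bound for either problem.

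Lower bounds for linear programs go back to Yannakakis [19]; see also Fiorini et al. [6]. For pure dynamic programs see Jerrum and Snir [9] and Jukna [10]. In production planning, Dey and Shah [3] bound the size of branch and bound trees for lot sizing. The usual elementary tool for linear programs, the fooling set method, gives at most $(D+1)^2$ in dimension $D$ [5]. Here $D=O(N)$, so that method cannot go beyond order $N^2$.

We show that neither exponent in [14] can be lowered within these two classes of methods. We construct an explicit line on which cost minimization needs size $\Omega(N^2)$ and profit maximization needs size $\Omega(N^4)$. The program may be tailored to the line in any way, but it has to serve all nonnegative costs and revenues. The second bound holds even for programs that only bound the profit from above, provided they return zero whenever no positive profit is possible. The main ingredient is a family of valid inequalities in which one bit is carried through the factors of a product. On our line this product is the flow into the last QCS, and two of its three factors come from the bottleneck that determines the rate.

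Section 2 describes the problems and the two classes of programs. Section 3 bounds the nonnegative rank of an auxiliary matrix, and Section 4 realizes this matrix on a production line. Section 5 treats several product types, and Section 6 discusses the scope of the results.

## 2. Preliminaries and notations

We use the model of [14]. Products pass through machines $M_1,\dots,M_N$. Machine $M_i$ has mean processing time $x_i>0$ and unit cost $c_i$, and it leaves a good product good with probability $p_i\in(0,1]$. Put $q_0=1$ and $q_i=p_1\cdots p_i$. A QCS installed at *position* $i$, directly after $M_i$, removes all defective products. It has mean inspection time $x'_i$, unit cost $c'_i$ and fixed cost $f'_i$ per time unit. A good finished product earns $r_G$, and a defective one incurs the penalty $r_B$.

We split the data into the *line* $(\mathbf p,\mathbf x,\mathbf x')$ and the *prices* $\kappa=(\mathbf c,\mathbf c',\mathbf f',r_B,r_G)\in\mathbb R_+^{3N+2}$.

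A *configuration* is a set $Y$ of positions, with characteristic vector $(Y_i)$. Let $L_i$ be the largest element of $Y\cup\{0\}$ smaller than $i$. A rate $a\ge0$ is *eligible* for $Y$ if

$$a\,q_{L_i}x_i\le 1\quad(1\le i\le N),\qquad a\,q_{L_i}x'_i\le 1\quad(i\in Y). \tag{1}$$

In that case $(Y,a)$ is a *solution*. The largest eligible rate is denoted by $U(Y)$. The profit of a solution is

$$P_\kappa(Y,a)=a\,\mu(Y)-\sum_{i\in Y}f'_i,$$

where the *margin* is

$$\mu(Y)=r_Gq_N-r_B\,(q_{L_{N+1}}-q_N)-\sum_{i=1}^N q_{L_i}(c_i+c'_iY_i). \tag{2}$$

The penalty term is the one in [14, Eq. (4)]. Note that $P_\kappa(Y,a)$ is linear in $\kappa$ and affine in $a$.

The *profit maximization problem* asks for the maximum of $P_\kappa$ over all solutions. This maximum is nonnegative, since $(\emptyset,0)$ is a solution. The *cost minimization problem* at rate $a$ minimizes $ar_Gq_N-P_\kappa(Y,a)$. We treat it as the equivalent maximization of $P_\kappa$ over the solutions of rate $a$. For either problem, $\mathrm{OPT}(\kappa)$ denotes the maximum.

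Fix a line and one of the two problems. We consider two kinds of *programs*.

A *linear program of size $s$* consists of:

- a polyhedron $Z$, described by $s$ inequalities and any number of equations;
- a point $\zeta(Y,a)\in Z$ for each solution;
- an affine function $w_\kappa$ for each $\kappa$, such that $w_\kappa(\zeta(Y,a))=P_\kappa(Y,a)$ for all solutions.

Its value is $\mathrm{val}(\kappa)=\sup_Z w_\kappa$, which is at least $\mathrm{OPT}(\kappa)$. This is the notion of [1,2], and it does not prescribe the choice of variables.

A *pure dynamic program of size $s$* is a recursion

$$y_h=\max\{\alpha_h,\beta_h\}\quad(h=1,\dots,s),\qquad \mathrm{val}(\kappa)=\alpha_{s+1}.$$

Here $\alpha_h$ and $\beta_h$ are affine functions of $\kappa,y_1,\dots,y_{h-1}$ with nonnegative coefficients on the $y$'s. Thus additions are free and only maxima are counted. We require $\mathrm{val}(\kappa)\ge\mathrm{OPT}(\kappa)$ for all prices. A recursion that minimizes costs takes this form after a change of sign.

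A program is *exact* if $\mathrm{val}=\mathrm{OPT}$. A program for profit maximization is *sign-exact* if $\mathrm{val}(\kappa)=0$ whenever $\mathrm{OPT}(\kappa)=0$. Every program with $\mathrm{OPT}\le\mathrm{val}\le\rho\,\mathrm{OPT}$ for some finite $\rho$ is sign-exact. A recursion that approximates the profit from below within a factor $\rho$ becomes such a program when its output is multiplied by $\rho$.

In this language the results of [14] read as follows.

**Observation 2.1.** *Every line has exact programs of both kinds of size $O(N^2)$ for cost minimization at any attainable rate, and of size $O(N^4)$ for profit maximization.*

**Proof.** For a rate $a$, form an acyclic digraph $D_a$ on $0,\dots,N+1$. Include the arc $(i,j)$, where $i<j$, if the flow $aq_i$ overloads none of the machines $M_{i+1},\dots,M_{\min(j,N)}$ and, when $j\le N$, does not overload the QCS at $j$. Its length is

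$$\begin{cases}-aq_i(c_{i+1}+\dots+c_j+c'_j)-f'_j, & j\le N,\\ a\,[\,r_Gq_N-r_B(q_i-q_N)-q_i(c_{i+1}+\dots+c_N)\,], & j=N+1.\end{cases}$$

The paths from $0$ to $N+1$ correspond to the solutions of rate $a$, and their lengths are the profits. The longest path recursion and the unit flow linear program both have size $O(N^2)$.

By (1), each $U(Y)$ has the form $1/(q_ix_j)$ or $1/(q_ix'_j)$. Take a copy of $D_a$ for $a=0$ and for each of the $O(N^2)$ values of $U(Y)$. Identify all the sources and all the sinks, and use the same two programs. A solution $(Y,a)$ is represented by the appropriate convex combination of the paths of $Y$ in $D_0$ and $D_{U(Y)}$. $\square$

The *nonnegative rank* of a matrix is the least number of nonnegative rank one matrices that sum to it. The next proposition is known. For linear programs it is Yannakakis's argument [19], and for dynamic programs it is essentially the epigraph argument of Hertrich and Loho [8].

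**Proposition 2.2.** *Given a program of size $s$, let $S$ be a finite matrix with entries $\mathrm{val}(\kappa)-P_\kappa(Y,a)$. Its rows are indexed by prices of finite value and its columns by solutions. Then $S$ has nonnegative rank at most $2s+O(N)$.*

**Proof.** Consider first a linear program. By duality, $\mathrm{val}(\kappa)-w_\kappa$ equals, on $Z$, a nonnegative combination of the $s$ slacks, with coefficients depending only on $\kappa$. Evaluating at the points $\zeta(Y,a)$ writes $S$ as a sum of $s$ nonnegative terms of rank at most one.

For a pure dynamic program, consider the polyhedron

$$E=\{(\kappa,y):\ \kappa\ge0,\ y_h\ge\alpha_h,\ y_h\ge\beta_h\ \ (h=1,\dots,s)\}.$$

Let $y(\kappa)$ be the vector computed by the recursion. Then $(\kappa,y(\kappa))\in E$, and induction on $h$ gives $y\ge y(\kappa)$ for every $(\kappa,y)\in E$. Hence, for each solution, the affine function $\alpha_{s+1}-P_\kappa(Y,a)$ is nonnegative on $E$. By Farkas's lemma it is a nonnegative combination of the constant $1$ and the $2s+3N+2$ slacks of $E$, with coefficients depending only on $(Y,a)$. Now substitute $y=y(\kappa)$. $\square$

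## 3. An auxiliary matrix

Let $d,n\ge1$ and $[n]=\{1,\dots,n\}$. A *column* is a vector $v=(v_0,\dots,v_d)\in[n]^{d+1}$. A *row* is a pair $(t,z)$, where $t=(t_1,\dots,t_d)\in[n]^d$ and $z$ is a table of bits $z(l,u)$, for $0\le l\le d$ and $u\in[n]$. Put $\chi_l=1$ if $v_l<t_l$, and $\chi_l=0$ otherwise.

A row reads a column while holding one bit, the *carry*, which is initially $z(0,v_0)$. At each level $l=1,\dots,d$ it acts as follows.

1. If $v_l=t_l$, the carry is unchanged.
2. If $v_l\ne t_l$ and the carry equals $\chi_l$, the carry is replaced by $z(l,v_l)$.
3. Otherwise the reading *fails* at level $l$ and stops.

The row *accepts* the column if the reading does not fail and the final carry is $1$.

We use the sunflower lemma of Erdős and Rado [4]. Any family of more than $e!\,m^e$ distinct sets of size $e$ contains $m+1$ sets whose pairwise intersections are all equal. As in Razborov [17], the disjoint parts of these sets will supply independent events.

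**Proposition 3.1.** *For each $d$ there is a constant $\Gamma_d$ with the following property. A nonnegative matrix whose zero entries are exactly the pairs in which the row accepts the column has nonnegative rank at least $n^{d+1}/\Gamma_d$.*

**Proof.** Choose a random entry as follows. Take a uniform column $v$, put $t=(v_1,\dots,v_d)$, and take $z$ uniform subject to $z(0,v_0)=0$. When this row reads $v$ the carry stays $0$, so the entry is positive.

The support of a term in a nonnegative rank one decomposition is a product set $I\times J$, in which no row of $I$ accepts a column of $J$. For $v\in J$, let $\pi(v)$ be the probability that the random row attached to $v$ accepts no column of $J$. The random entry lies in $I\times J$ with probability at most $n^{-(d+1)}\sum_{v\in J}\pi(v)$. The supports cover all positive entries, so it suffices to prove that $\sum_{v\in J}\pi(v)\le\Gamma_d$.

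Put $b=1-2^{-(d+1)}$. We claim that, for every $m\ge1$,

$$|\{v\in J:\pi(v)>b^m\}|\le (d+1)!\,m^{d+1}. \tag{3}$$

Suppose not. Regard a column $v$ as the set $\{(l,v_l):0\le l\le d\}$ and apply the sunflower lemma. We obtain $m+1$ columns of $J$, each with $\pi>b^m$, which in every coordinate are either all equal or pairwise distinct. Let $l_1<\dots<l_r$ be the coordinates of the second kind; there is at least one. Among these columns let $v$ be the one with the smallest coordinate $l_1$, and consider the random row attached to $v$.

Let $v'$ be any of the other $m$ columns, and let $\chi'_l$ indicate that $v'_l<v_l$. If $l_1=0$, the reading of $v'$ starts with the carry $z(0,v'_0)$. If $l_1>0$, it reaches level $l_1$ with the carry $z(0,v_0)=0$. It does not fail there, because $v'_{l_1}>v_{l_1}$. In both cases the carry after level $l_1$ is $z(l_1,v'_{l_1})$. Hence $v'$ is accepted whenever

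$$z(l_h,v'_{l_h})=\chi'_{l_{h+1}}\quad(1\le h<r),\qquad z(l_r,v'_{l_r})=1 .$$

These conditions prescribe $r\le d+1$ entries of $z$, none of which is $z(0,v_0)$. Different columns $v'$ involve disjoint sets of entries. Therefore $\pi(v)\le(1-2^{-r})^m\le b^m$. This contradiction proves (3).

Grouping the columns according to $b^m<\pi(v)\le b^{m-1}$ now gives

$$\sum_{v\in J}\pi(v)\le (d+1)!\sum_{m\ge1}m^{d+1}b^{m-1}=:\Gamma_d<\infty.\qquad\square$$

Next we give a formula with this pattern of zeros. Put

$$\varepsilon=\frac1{10(d+1)^2n},\qquad A_l(u)=1+u\,\varepsilon^{\,l}\quad(1\le l\le d,\ u\in[n]).$$

For $d\ge3$ we have $1<A_l(u)<1.01$. Fix a row $(t,z)$, and abbreviate $A_l=A_l(v_l)$ and $T_l=A_l(t_l)$. Define

$$\theta_l=\begin{cases}0,&v_l=t_l,\\ z(l,v_l)-\chi_l,&v_l\ne t_l,\end{cases}\qquad\quad \lambda_l=z(0,v_0)+\theta_1+\dots+\theta_l .$$

The $T_l$ are constants, while $A_l$, $\chi_l$ and $\theta_l$ depend only on $v_l$. Thus each $\lambda_l$ is *separable*, that is, a sum of functions of single coordinates of $v$.

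**Proposition 3.2.** *Let $W_1,\dots,W_d\in[1,2]$ be weights, which may depend on the row and the column. Then*

$$F(v)=\sum_{l=1}^d W_l\,(A_l-T_l)(\lambda_{l-1}-\chi_l)+\varepsilon^{d+1}(1-\lambda_d) \tag{4}$$

*is nonnegative, and it is zero exactly when the row accepts $v$.*

**Proof.** As long as the reading has not failed, $\lambda_l$ is the carry after level $l$ and the $l$th summand is zero. Indeed, either $v_l=t_l$, so that $A_l=T_l$ and $\theta_l=0$, or else $\lambda_{l-1}=\chi_l$ and $\lambda_l=z(l,v_l)$. If the reading never fails, then $F(v)=\varepsilon^{d+1}(1-\lambda_d)$ with $\lambda_d$ the final carry, as required.

Suppose that it fails at level $l$. Then $\lambda_{l-1}-\chi_l$ equals $1$ if $v_l>t_l$ and $-1$ if $v_l<t_l$. So the $l$th summand is $W_l|A_l-T_l|\ge\varepsilon^l$. At most $d$ terms of (4) follow it. Since every $\theta$ lies in $\{-1,0,1\}$, each of these has absolute value at most $2(d+1)n\varepsilon^{l+1}$. Their total is smaller than $\varepsilon^l/5$ in absolute value, and hence $F(v)>0$. $\square$

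## 4. The cost minimization and profit maximization problems

We now construct a line on which (4), with $d=3$, is the loss per time unit under suitable nonnegative prices. The first step is to find prices under which the configurations we need break even and all others have negative margin.

Call a line *layered* if its positions form an even number $K$ of consecutive nonempty groups with the following properties. For $i$ in the $j$th group,

$$q_i=10^{-j}\sigma_i,\qquad 0.99\le\sigma_i\le1.01 .$$

Moreover, $\sigma_i=1$ outside at most two *exceptional* groups, each of which has odd $j$. A *transversal* is a configuration with exactly one position in each group. The *base prices* are

$$\mathbf c=\mathbf f'=0,\qquad c'_i=10^{\,j-1}(2-\sigma_i)\ \text{ for $i$ in the $j$th group},\qquad r_G=r_B=K\cdot10^K .$$

**Observation 4.1.** *On a layered line with the base prices, every transversal has margin zero and every other configuration has negative margin.*

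**Proof.** We have $q_N=10^{-K}$, so the revenue term in (2) is $K$. If $Y$ misses the last group, then $q_{L_{N+1}}\ge9.9\cdot10^{-K}$. The penalty is then at least $8.9K$ and the margin is negative. Assume from now on that $Y$ meets the last group, so that there is no penalty.

Regard position $0$ as a group numbered $0$, with $\sigma_0=1$. For $i\in Y$, let $\Delta_i\ge0$ be the number of the group of $i$ minus that of the group of $L_i$. Then $\sum_{i\in Y}\Delta_i=K$, and the inspection term of $i$ in (2) is

$$q_{L_i}c'_i=10^{\Delta_i-1}\,\sigma_{L_i}(2-\sigma_i)\ \ge\ 0.98\cdot10^{\Delta_i-1}.$$

In a transversal, a position $i$ in an odd group contributes $2-\sigma_i$ and the next chosen position contributes $\sigma_i$. The total is $K$, so the margin is zero.

For any other $Y$, compare each term with $\Delta_i$. A term with $\Delta_i=1$ equals $1$ unless $i$ is the first, or $L_i$ the last, element of $Y$ in an exceptional group. There are at most four such terms, and each is at least $0.98$. A term with $\Delta_i=0$ is at least $0.098$, and a term with $\Delta_i\ge2$ is at least $\Delta_i+1$. Some $\Delta_i$ differs from $1$, so the total is at least $K-0.08+0.098>K$. $\square$

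**Example 4.2.** Let $d=3$. The line $\Lambda_n$ has $N=4n$ machines, in four groups that appear in the order $G_2,G_3,G_1,G_0$. The positions of $G_l$ are labeled $(l,u)$ with $u\in[n]$, and their data are given in Table 1. Within each group the positions are arranged by nonincreasing $\sigma$. Then $p_i=q_i/q_{i-1}\in(0,1]$, and $\Lambda_n$ is layered. Its data are rationals with $O(\log N)$ bits.

A column $v$ corresponds to the transversal $Y_v=\{(l,v_l):0\le l\le3\}$.

Table 1. Data for Example 4.2. All machines have $x_i=1/2$.

| $j$ | Group | $\sigma$ at $(l,u)$ | $x'$ at $(l,u)$ | Fraction of the input reaching this group's QCS under $Y_v$ |
|---|---|---|---|---|
| 1 | $G_2$ | $1/A_2(u)$ | $1/2$ | $1$ |
| 2 | $G_3$ | $1$ | $10/A_3(u)$ | $10^{-1}/A_2$ |
| 3 | $G_1$ | $A_1(u)$ | $1/2$ | $10^{-2}$ |
| 4 | $G_0$ | $1$ | $1/2$ | $10^{-3}A_1$ |

Under $Y_v$, the QCS in $G_3$ has load $a/(A_2A_3)$, and every other station has load at most $a/2$. Hence

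$$U(Y_v)=A_2A_3 .$$

At this rate the flow into the last QCS is $10^{-3}A_1A_2A_3$.

**Proposition 4.3.** *For every row $(t,z)$ there are nonnegative prices $\kappa$ for $\Lambda_n$ with the following properties. No solution has positive profit, and $P_\kappa(Y_v,U(Y_v))=0$ exactly when the row accepts $v$.*

**Proof.** In (4) take

$$W_1=A_2A_3,\qquad W_2=T_1A_3,\qquad W_3=T_1T_2 .$$

These weights lie in $[1,2]$. Since $\lambda_l-\lambda_{l-1}=\theta_l$, the three summands add up to

$$A_1A_2A_3(\lambda_0-\chi_1)+T_1A_2A_3(\theta_1+\chi_1-\chi_2)+T_1T_2A_3(\theta_2+\chi_2-\chi_3)-T_1T_2T_3(\lambda_2-\chi_3).$$

Therefore

$$F(v)=A_2A_3\,[\,A_1g_0(v_0)+g_1(v_1)+g_2(v_2)\,]+\sum_{l=0}^3h_l(v_l), \tag{5}$$

where

$$g_0=z(0,v_0),\qquad g_1=T_1(\theta_1+\chi_1)-A_1\chi_1,\qquad g_2=\frac{T_1T_2(\theta_2+\chi_2)}{A_2}-T_1\chi_2,$$

and $\sum_l h_l(v_l)$ is the separable function

$$-T_1T_2A_3\chi_3-T_1T_2T_3(\lambda_2-\chi_3)+\varepsilon^4(1-\lambda_3).$$

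Choose $H$ such that $h_l(u)+H\ge0$ for all $l$ and $u$, and put $g_3(u)=-4H/A_3(u)$. Let $\eta>0$ and start from the base prices. At the position $(l,u)$, lying in the $j$th group, set the fixed cost to $\eta\,(h_l(u)+H)$ and add $\eta\,10^{\,j-1}g_l(u)$ to the unit inspection cost.

The base inspection costs are positive, and there are finitely many configurations. By Observation 4.1, we can take $\eta$ so small that all prices are nonnegative and all non-transversals keep a negative margin. These configurations have nonpositive profit at every rate.

For a transversal, Observation 4.1 and the last column of Table 1 give

$$\mu(Y_v)=-\eta\,\Big[g_2+\frac{g_3}{A_2}+g_1+A_1g_0\Big].$$

Its fixed costs are $\eta\,(\sum_lh_l+4H)$. Since $U(Y_v)=A_2A_3$ and $A_3g_3=-4H$, Eq. (5) yields

$$P_\kappa(Y_v,U(Y_v))=-\eta F(v).$$

By Proposition 3.2 this is nonpositive, and it is zero exactly when $v$ is accepted. Also $P_\kappa(Y_v,0)\le0$. As the profit is affine in the rate, it is nonpositive on all of $[0,U(Y_v)]$. $\square$

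Let $S$ be the matrix whose entry in row $(t,z)$ and column $v$ is $-P_\kappa(Y_v,U(Y_v))$, with $\kappa$ as in Proposition 4.3. It is nonnegative, and its zeros are exactly the accepting pairs. Both lower bounds follow from it.

**Proposition 4.4.** *For any $t_2,t_3\in[n]$, every exact linear program and every exact pure dynamic program for cost minimization on $\Lambda_n$ at the rate $a=A_2(t_2)A_3(t_3)$ has size $\Omega(N^2)$.*

**Proof.** Keep the rows of $S$ with these $t_2,t_3$ and with $z(2,\cdot)=z(3,\cdot)=0$. Keep the columns with $v_2=t_2$ and $v_3=t_3$, all of which are solutions of rate $a$. Levels 2 and 3 now leave the carry unchanged. By Proposition 3.1 with $d=1$, the submatrix has nonnegative rank at least $n^2/\Gamma_1$.

An exact program of size $s$ has $\mathrm{val}(\kappa)\le0$ on these rows. Write $-P_\kappa=(\mathrm{val}(\kappa)-P_\kappa)+(-\mathrm{val}(\kappa))$. The second term is a nonnegative matrix of rank at most one. Proposition 2.2 therefore gives $2s+O(N)\ge n^2/\Gamma_1$. $\square$

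**Theorem 4.5.** *Every sign-exact linear program and every sign-exact pure dynamic program for profit maximization on $\Lambda_n$ has size $\Omega(N^4)$. Consequently, over lines with at most $N$ machines, the worst-case size of the smallest program of either kind is $\Theta(N^4)$. This holds for exact programs and for programs with any finite approximation factor.*

**Proof.** The prices of Proposition 4.3 have $\mathrm{OPT}(\kappa)=0$, and hence $\mathrm{val}(\kappa)=0$. So $S$ is a matrix of the form in Proposition 2.2. Proposition 3.1 with $d=3$ gives $2s+O(N)\ge n^4/\Gamma_3$. The upper bound is Observation 2.1. $\square$

The theorem also has a polyhedral form. Write $P_\kappa(Y,a)=\kappa\cdot\varphi(Y,a)$, so that $\varphi(Y,a)$ lists, up to sign, the flows and the installation indicators of a solution. Any extended formulation of the convex hull of these vectors is an exact linear program, and the flow program of Observation 2.1 is such a formulation. For $\Lambda_n$ this polytope, which has dimension at most $3N+2$, thus has extension complexity $\Theta(N^4)$.

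## 5. Several product types

Suppose that a fixed number $k$ of product types share the line and the configuration. Each type $\tau$ has its own probabilities, times, unit costs, revenue and penalty, and hence its own margin $\mu_\tau(Y)$, given by (2). Machine times are positive, and inspection times may be zero. The rates $a_1,\dots,a_k\ge0$ are all decisions. They are eligible if (1) holds with each left-hand side summed over the types. The profit is

$$\sum_\tau a_\tau\mu_\tau(Y)-\sum_{i\in Y}f'_i.$$

Programs are defined as before. The profit is still linear in the $O(N)$ prices, so Proposition 2.2 holds with the same proof.

**Theorem 5.1.** *Fix $k\ge1$. Every line with $k$ product types has exact linear and pure dynamic programs of size $O(N^{2k+2})$ for profit maximization. For every $N$ divisible by $2k+2$ there is such a line on which all sign-exact programs of either kind have size $\Omega(N^{2k+2})$.*

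**Proof.** The rate vectors eligible for $Y$ form a polytope. It is defined by nonnegativity and by some of $O(N^2)$ inequalities, whose list does not depend on $Y$. The vertices of all these polytopes therefore form a set of $O(N^{2k})$ points. Taking one digraph for each point, as in Observation 2.1, gives the upper bound.

For the lower bound let $d=2k+1$, $K=2k+2$ and $N=Kn$. Arrange groups of $n$ positions in the order

$$G_2,G_3,G_4,G_5,\dots,G_{2k},G_{2k+1},G_1,G_0 .$$

For type $\tau$ put $\sigma=1/A_{2\tau}(u)$ at $(2\tau,u)$. For type 1 also put $\sigma=A_1(u)$ at $(1,u)$. All other values of $\sigma$ are $1$. In each group at most one type has nonconstant $\sigma$, and we order the positions so that this $\sigma$ is nonincreasing. The line is then layered for every type.

The inspection time at $(2\tau+1,u)$ is $10^{2\tau-1}/A_{2\tau+1}(u)$ for type $\tau$ and zero for the other types. All remaining times are $1/(2k)$. The rates eligible for the transversal $Y_v$ then form the box

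$$0\le a_\tau\le U_\tau:=A_{2\tau}A_{2\tau+1}\qquad(\tau=1,\dots,k).$$

Fix a row. In (4) take $W_1,W_2,W_3$ as before, and take $W_{2\tau}=A_{2\tau+1}$ and $W_{2\tau+1}=T_{2\tau}$ for $\tau\ge2$. For $l=2\tau\ge4$, the summands $l$ and $l+1$ add up to

$$U_\tau\Big[\lambda_{l-1}-\chi_l+\frac{T_l(\theta_l+\chi_l)}{A_l}\Big]-T_lA_{l+1}\chi_{l+1}-T_lT_{l+1}(\lambda_l-\chi_{l+1}).$$

The bracket is a separable function of $v_0,\dots,v_{2\tau}$, and the other terms are separable too. Together with the computation leading to (5), this gives

$$F(v)=\sum_{\tau=1}^kU_\tau B_\tau+\sum_{l=0}^dh_l(v_l),$$

where

$$B_1=A_1g^1_0(v_0)+g^1_1(v_1)+g^1_2(v_2),\qquad B_\tau=\sum_{l=0}^{2\tau}g^\tau_l(v_l)\quad(\tau\ge2).$$

Choose $H$ so large that $h_l+kH\ge0$ and $KH\ge U_\tau B_\tau$ everywhere. Put $g^\tau_{2\tau+1}(u)=-KH/A_{2\tau+1}(u)$, and put $g^\tau_l=0$ for $l>2\tau+1$. Start from the base prices of each type. At the position $(l,u)$, lying in the $j$th group, set the fixed cost to $\eta\,(h_l(u)+kH)$ and add $\eta\,10^{\,j-1}g^\tau_l(u)$ to the unit inspection cost of each type $\tau$. For small $\eta>0$ the prices are nonnegative. By Observation 4.1, all margins of a non-transversal also remain negative, so its profit is never positive.

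Under $Y_v$, the fraction of type $\tau$ that reaches the QCS of the $j$th group is $10^{1-j}$, with two exceptions. It has the extra factor $1/A_{2\tau}$ in $G_{2\tau+1}$ and, for $\tau=1$, the extra factor $A_1$ in $G_0$. Hence

$$U_\tau\,\mu_\tau(Y_v)=\eta\,(KH-U_\tau B_\tau)\ge0 .$$

The profit of $Y_v$ is therefore largest at $(U_1,\dots,U_k)$. The fixed costs total $\eta\,(\sum_lh_l+kKH)$, so this largest profit is $-\eta F(v)\le0$.

Thus $\mathrm{OPT}(\kappa)=0$ for every row, and the losses of these solutions vanish exactly on the accepting pairs. Propositions 2.2 and 3.1 give $2s+O(N)\ge n^{2k+2}/\Gamma_{2k+1}$. $\square$

## 6. Discussion

The method of [14] treats each candidate rate separately. We have shown that, in the worst case, no linear program and no pure dynamic program serving all prices can improve on its size by more than a constant factor. For a single product type the hard instances need no processing costs, and the solutions used in the proof install only four QCSs.

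These are not lower bounds on the running time of arbitrary algorithms. In $D_a$ the predecessors of a node form an interval, and each step of the recursion evaluates an upper envelope of lines. The envelope technique known from lot sizing [18], applied to dyadic blocks of nodes, therefore takes $O(N\log^2N)$ time per rate. That algorithm decides which terms to discard by comparing quantities that depend on the prices. Our results show that its saving cannot be turned into a smaller linear program or pure recursion.

Several questions remain. The statement on approximation concerns multiplicative error and uses prices at which the best profit is zero, so the size needed for a given additive error is open. Our lines have very unequal failure probabilities, and we do not know whether size $\Omega(N^4)$ is needed when all the $p_i$ are equal. We also do not know whether semidefinite programs can be smaller.
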